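# The Check Number of Defense Allocation in Reach-Avoid Games with a Black-Box Convex Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defender coalitions in a multiplayer reach-avoid game can be allocated by an integer linear program (ILP) whose rewards come from convex programs. At nondegenerate states, a heuristic of Liu et al. solves only $O(M^2)$ convex programs for $M$ attackers, whatever the number of defenders. We study how far this can be improved when the convex target is accessed only through such programs, called checks. The joint state is known exactly, defenders are no slower than attackers, and all other computation is free. In a fixed dimension $n\ge2$, guaranteeing any fixed fraction above $1/2$ of the ILP optimum requires $\Omega(M^2)$ checks, even with randomization. Any fixed fraction below $1/n$ is attainable in expectation with $O(M)$ checks. For the exact optimum, $\Theta(M^n)$ checks are necessary and sufficient. Thus in the plane the check number jumps from at most linear to quadratic at the ratio $1/2$, and stays quadratic up to optimality. In 3D, every algorithm with a quadratic budget falls short of the ILP optimum by $\Omega(\sqrt M)$ on some instance.

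**Index Terms:** Reach-avoid games, task allocation, convex programming, oracle complexity.

## I. Introduction

In a multiplayer reach-avoid game, defenders try to keep as many attackers as possible out of a target set. A standard approach first decides which coalitions can stop which attackers, and then selects disjoint coalitions by an ILP. For special targets the first step has closed-form solutions. For a general convex target, each coalition-attacker pair calls for a convex program.

Liu, Ouyang, Yang, Chen, Lu and Zhang [1] measure efficiency by the number of these programs, the *check number*. Their Hierarchical Integer Linear Programming (HILP) method tests each attacker against all remaining defenders at once and reads a small coalition from the active constraints. If at most $n$ defender constraints are active in each test, it solves fewer than $2^{n-1}M(M+1)$ programs. Its output is proved optimal when the first iteration settles every attacker [1, Prop. 6].

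This leaves two questions. Are quadratically many checks necessary, and how good an allocation can they buy? We answer both in the plane, except at one critical ratio, and we determine the order of the check number of exact allocation in every fixed dimension. All results concern the ILP at a single allocation time, not the value of the differential game.

### A. Related Work

Chen et al. [2] combine one-on-one outcomes by bipartite matching. Yan et al. introduce coalitions of two defenders in the plane [3] and of three in space [4]. The latter paper proves that the abstract matching problem is NP-hard and gives a $1/3$-approximation. Vijay [5] studies a weighted variant and reports that evaluating all coalition-attacker pairs dominates its running time.

Zhao and Ji [6] derive the bound of $n$ defenders per coalition from Helly's theorem. Using set packing, they obtain ratios close to $3/4$ in the plane and $3/5$ in space. Both exceed $1/2$, so our results show that any black-box implementation of these guarantees needs $\Omega(M^2)$ checks. We know of no earlier superlinear lower bound on the check number. Packing with few queries has been studied for other oracles, including random edges [7] and subset queries [8].

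Several techniques below are borrowed. The lower bounds use a resisting oracle [9], and the second follows Erickson's idea of preparing many tuples that can be altered one at a time [10]. The exact algorithm combines representative families [11] with the enumeration of small bases of a convex program, in the spirit of [12]. The linear algorithm uses local search [13], color coding [14], and layered greedy augmentation [15].

### B. Contributions

In the black-box model of Section II, with $n\geq 2$ fixed, we prove the following.

1. Guaranteeing $1/2+\varepsilon$ of the optimum requires $\Omega(\varepsilon M^2)-M$ checks (Theorem 1).
2. An expected loss of at most $k/2$ requires $\Omega(M^n/k^{n-1})$ checks, for $k$ up to a constant fraction of $M$ (Theorem 2). Conversely, $O(M^n)$ checks give an exact optimum, and fewer than $6M^2$ do so in the plane (Theorem 4).
3. HILP can spend $\Omega(M^2)$ checks and attain only $1/(n+1)$ of the optimum (Theorem 3).
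4. For fixed $\varepsilon>0$, an expected ratio of $1/n-\varepsilon$ is attainable with $O(M)$ checks (Theorem 5). The constant is very large, so this result locates the planar threshold but is not a practical method.

### C. Organization and Notation

Section II defines the model. Section III gives the lower bounds, and Section IV the algorithms. Propositions are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard basis, and $\sigma(z)$ for the sum of the entries of $z$. A set *avoids* another if the two are disjoint.

## II. Problem Formulation

We use the game of [1]. The domain $\mathcal D\subset\mathbb R^n$ and the nonempty target $\mathcal G\subset\mathcal D$ are compact and convex. Defender $i\in\mathcal N=\{1,\dots,N\}$ has position $p_i^d$ and capture radius $r_i>0$. Attacker $j\in\{1,\dots,M\}$ has position $p_j^a$. The ratio of their maximum speeds is $\gamma_{ij}\ge1$. Robots are particles in $\mathcal D$ and may share a position. All attackers are *active*: $p_j^a\notin\mathcal G$, and $\|p_j^a-p_i^d\|\ge r_i$ for every $i$.

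Define

$$
c_{ij}(q)=(\gamma_{ij}\|q-p_j^a\|+r_i)^2-\|q-p_i^d\|^2,\qquad
\Omega_{ij}=\{q\in\mathbb R^n: c_{ij}(q)\le0\}.
$$

The function $c_{ij}$ is convex, since it equals $(\gamma_{ij}^2-1)\|q\|^2+2\gamma_{ij}r_i\|q-p_j^a\|$ plus an affine term. Also $p_j^a\in\Omega_{ij}$. The *safe-reachable set* of attacker $j$ against $\mathcal C\subseteq\mathcal N$ is $\Omega_j^{\mathcal C}=\mathcal D\cap\bigcap_{i\in\mathcal C}\Omega_{ij}$.

The dual-mode controller of [1] first solves

$$
\Phi_j^{\mathcal C}=\min\{\|q-\tilde q\|^2: q\in\Omega_j^{\mathcal C},\ \tilde q\in\mathcal G\}.\tag{1}
$$

The pair $(\mathcal C,j)$ is *feasible* if $\Phi_j^{\mathcal C}>0$, that is, if $\Omega_j^{\mathcal C}$ avoids $\mathcal G$. The coalition can then keep the attacker out [1, Thm. 1]. Adding defenders preserves feasibility, and the empty coalition is never feasible. For an infeasible pair the controller solves

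$$
\bar\Phi_j^{\mathcal C}=\min\{\|q-p_j^a\|^2: q\in\Omega_j^{\mathcal C}\cap\mathcal G\}.\tag{2}
$$

The minimizer of (2) is unique, being a projection onto a closed convex set.

An *allocation* $\mathcal A$ gives pairwise disjoint coalitions $\mathcal A_j$ to some of the attackers. Its value $\Gamma$ is the number of its feasible pairs. The ILP of [1] maximizes this value, and we denote the optimum by $\Gamma^*$.

Each of the two programs is determined by a few defenders. The first part of the next statement is known [1], [6].

**Proposition 1 (Small Cores).** *If $(\mathcal C,j)$ is feasible, an optimal solution of (1) remains optimal for some $\mathcal B\subseteq\mathcal C$ with $|\mathcal B|\le n$. Otherwise, the solution of (2) remains optimal for some $\mathcal B\subseteq\mathcal C$ with $|\mathcal B|\le n-1$.*

*Proof:* See Appendix A. ∎

We call such a set $\mathcal B$ a *core*. The *active-defense set* (ADS) of [1] consists of the defenders whose constraints are active at the solution of (1). It is a core whenever it has at most $n$ members. An allocation is *proper* if all its pairs are feasible and all its coalitions have at most $n$ members. By Proposition 1, some optimal allocation is proper.

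**Definition 1 (Check).** A *check* of $(\mathcal C,j)$ reports whether the pair is feasible. It returns an exact optimal solution and a core, for (1) if the pair is feasible and for (2) otherwise.

A check thus involves at most two convex programs. An instance consists of the game data and a rule for choosing among valid answers. The rule may depend on earlier checks.

**Problem 1 (Check Number of Defense Allocation).** An algorithm knows $\mathcal D$ and all positions, speeds and radii, but learns about $\mathcal G$ only through checks. It may be adaptive and randomized. Find the least number $Q_n(\alpha,M)$ such that some algorithm never exceeds that many checks and attains $\mathbb E\,\Gamma\ge\alpha\Gamma^*$ on every instance with $M$ attackers and any number of defenders.

HILP and exhaustive enumeration are algorithms of this kind. Methods that exploit a formula for a special target, such as the barriers of [3], are not, and our lower bounds do not apply to them.

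## III. Lower Bounds on the Check Number

This section constructs polytopal targets for which a good allocation depends on a few missing vertices. We first bound the rate at which checks can locate such vertices. We then give two constructions, one for approximate and one for nearly exact allocation. The second also yields the worst case of HILP.

### A. Targets with Hidden Vertices

Let $V\subset\mathcal D$ be finite, with no attacker in $\operatorname{conv}V$. For $X\subsetneq V$, put $\mathcal G_X=\operatorname{conv}(V\setminus X)$. A random set $X$ is *$p$-spread* if $\Pr[S\subseteq X]\le p^{|S|}$ for every $S\subseteq V$.

**Lemma 1 (Hidden Vertices).** *Let $X\subsetneq V$ be $p$-spread, with $|X|\le M$. Suppose an algorithm knows $V$, makes at most $Q$ checks on $\mathcal G_X$, and then names at most $M$ points of $V$. There is a valid answering rule under which the number $Y$ of named points in $X$ satisfies*

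$$
\mathbb E\,Y\le7p(n+2)(Q+M).
$$

*Proof:* We answer checks by *probing* individual points for membership in $X$, never probing a point twice. Let $X'$ be the set of members of $X$ found so far.

Given a check, compute a valid answer for $\mathcal G_{X'}$ by a fixed rule. This answer contains one target point, namely $\tilde q$ in (1) or $q$ in (2). By Carathéodory's theorem, it is a convex combination of at most $n+1$ points of $V\setminus X'$. Probe these. If any belongs to $X$, update $X'$ and try again. Otherwise return the answer.

The returned target point lies in $\mathcal G_X\subseteq\mathcal G_{X'}$. Hence the solution is still optimal for $\mathcal G_X$, both for the checked coalition and for its core, and the answer is valid. At most $M$ attempts fail in total. After also probing the named points, we have made at most $T=(n+2)(Q+M)$ probes.

Fix the random bits of the algorithm. The positions of the first $s$ positive probes in the sequence determine all outcomes up to the last of them, and hence determine the $s$ points found. With $\lambda=pT$, this gives

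$$
\Pr[Y\ge s]\le\binom Ts p^s\le\frac{\lambda^s}{s!}.
$$

If $\lambda\le1$, summing over $s\geq1$ gives $\mathbb EY\le \mathrm e^\lambda-1\le2\lambda$. If $\lambda>1$, the bound is at most $2^{-s}$ for $s\ge2\mathrm e\lambda$, so $\mathbb EY\le2\mathrm e\lambda+1\le7\lambda$. ∎

**Remark 1 (Other Programs).** The proof uses only that an optimal solution stays optimal when the target shrinks but retains the solution's target point. Theorems 1 and 2 therefore also hold if a check may be any optimization over a single point of $\mathcal G$, such as a projection or a linear program.

### B. Quadratic Lower Bound Above One Half

We need a state in which every one-on-one pair fails because of its own vertex of the target.

**Proposition 2 (Private Contact Points).** *For all $n,M\ge2$, there is a joint state with $N=M$ and a set $V$ of $M^2$ distinct points $q_{ij}$ such that*

$$
q_{ij}\in\Omega_{ij},\qquad \Omega_{ij}\cap\operatorname{conv}(V\setminus\{q_{ij}\})=\emptyset .
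$$

*All attackers are active for the target $\operatorname{conv}V$.*

*Proof:* See Appendix B. ∎

Deleting $q_{ij}$ lets defender $i$ stop attacker $j$ alone. An algorithm that cannot find the deleted points must spend two defenders on almost every attacker it stops.

**Theorem 1 (Quadratic Lower Bound).** *Let $n,M\ge2$. For every algorithm making at most $Q$ checks, there is an instance with a polytopal target and $N=\Gamma^*=M$ on which*

$$
\mathbb E\,\Gamma\le\frac M2+10(n+2)\Big(\frac QM+1\Big).
$$

*Consequently, $Q_n(\tfrac12+\varepsilon,M)\ge\dfrac{\varepsilon M^2}{10(n+2)}-M$ for $0<\varepsilon\le\frac12$.*

*Proof:* Use Proposition 2, and let $X=\{q_{\pi(j)j}:1\le j\le M\}$ for a uniformly random permutation $\pi$. Every pair $(\{\pi(j)\},j)$ is feasible for $\mathcal G_X$, so $\Gamma^*=M$. Any $s$ given points lie in $X$ with probability at most

$$
(M-s)!/M!\le(M!)^{-s/M}\le(\mathrm e/M)^s
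$$

for $s\le M$, and with probability zero for $s>M$. Thus $X$ is $(\mathrm e/M)$-spread.

Name $q_{ij}$ whenever the output contains the pair $(\{i\},j)$. This pair is feasible only if $q_{ij}\in X$. Every other feasible pair uses at least two of the $M$ defenders. Hence $\Gamma\le(M+Y)/2$. Lemma 1 and $7\mathrm e/2<10$ give the bound on average over $X$, and therefore for some $X$. ∎

### C. Lower Bound for Nearly Exact Allocation

To go beyond $M^2$, we hide coalitions of $n$ defenders. We first show that feasibility can express an additive condition.

Divide the robots into $k$ *blocks*. Give each defender a *class* in $\{1,\dots,n\}$ and a real *weight*, and give each attacker a real *threshold* $y_j$. Let $\mathcal Z$ be the set of vectors in $\mathbb R^n$ whose entries are weights or an extra number $w_0$. Choose $w_0$ below all weights, and so negative that $\sigma(z)<\min_jy_j$ whenever $z\in\mathcal Z$ has an entry $w_0$.

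The *profile* of $(\mathcal C,j)$ is the vector $z\in\mathcal Z$ in which $z_s$ is the largest weight of a class-$s$ member of $\mathcal C$ in the block of $j$. If there is no such member, $z_s=w_0$.

**Proposition 3 (Additive Realization).** *For any such data, there are positions, speeds with all $\gamma_{ij}\in[1,3]$, and a set $V=\{q_z^b:1\le b\le k,\ z\in\mathcal Z\}$ with the following properties. All capture radii equal $1$, and all attackers are active for the target $\operatorname{conv}V$. If $j$ is in block $b$ and $(\mathcal C,j)$ has profile $z$, then:*

1. *$\sigma(z)\le y_j$ implies $q_z^b\in\Omega_j^{\mathcal C}$;*
2. *$\sigma(z)=y_j$ implies that $\Omega_j^{\mathcal C}$ avoids $\operatorname{conv}(V\setminus\{q_z^b\})$;*
3. *$\sigma(z)>y_j$ implies that $\Omega_j^{\mathcal C}$ avoids $\operatorname{conv}V$.*

*Points of different blocks are distinct. Within a block, distinct nonconstant integer vectors $z$ give distinct points.*

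*Proof:* See Appendix C. ∎

Next we choose weights that miss a complete allocation by one unit, in such a way that the shortage can be moved to many different places. A *row* is an integer vector $(y;z)\in\mathbb Z^{1+n}$, and its *excess* is $\sigma(z)-y$.

**Proposition 4 (Movable Deficit).** *Let $m\geq1$ and $M'\ge1+n(n+1)m$. There is a table of $M'$ rows with total excess $M'-1$ and the following property. For every $x\in\{1,\dots,m\}^n$, the entries can be permuted within columns so that one row is $(\sigma(x);x)$ and all other rows have excess $1$.*

*Proof:* See Appendix D. ∎

**Theorem 2 (Cost of Nearly Exact Allocation).** *For each $n\ge2$ there is $c_n>0$ with the following property. Let $k$ be an integer with $1\le k\le c_nM$. Every algorithm making at most $c_nM^n/k^{n-1}$ checks has*

$$
\mathbb E\,\Gamma<\Gamma^*-k/2
$$

*on some instance with $N=nM$, equal capture radii, and a polytopal target.*

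*Proof:* Split the attackers into $k$ blocks, each of size at least $\lfloor M/k\rfloor$, and put

$$
m=\Big\lfloor\frac{\lfloor M/k\rfloor-1}{n(n+1)}\Big\rfloor .
$$

If $c_n$ is small enough, then $m\ge2$ and $m^n-m\ge b_n(M/k)^n$, where $b_n=\frac12(2n(n+1))^{-n}$.

For each block, take the table of Proposition 4 with one row per attacker. A row $(y;z)$ supplies an attacker of threshold $y$ and, for each $s$, a class-$s$ defender of weight $z_s$. Apply Proposition 3. Independently in each block $b$, choose a uniformly random nonconstant $x\in\{1,\dots,m\}^n$ and put $q_x^b$ in $X$. Then $X$ is $p$-spread with $p=1/(m^n-m)$.

Rearrange each table for its chosen $x$ and read the rows as an allocation. The row $(\sigma(x);x)$ is feasible for $\mathcal G_X$ by property 2, and the others are feasible by property 3. Hence $\Gamma^*=M$.

Now consider the output of the algorithm, and name the point $q_z^b$ of each of its pairs. Suppose that all $M'$ attackers of a block receive feasible coalitions. These pairs cannot all satisfy $\sigma(z)>y_j$. If they did, each would contain a defender of every class from that block. As each class has $M'$ members there, every weight would be used exactly once, and the total excess would be at least $M'$.

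So one of the pairs has $\sigma(z)\le y_j$. By property 1, its named point lies in $X$. At most $Y$ blocks are therefore fully served, and $\Gamma\le M-k+Y$.

Finally, $k\le c_nM$ and $c_n\le1$ give $M\le c_nk(M/k)^n$. Lemma 1 then yields $\mathbb EY\le14(n+2)c_nk/b_n$, which is less than $k/2$ for small $c_n$. ∎

### D. Worst Case of Hierarchical Allocation

In each iteration, HILP checks every remaining attacker against all remaining defenders. It lists the minimal feasible subsets of each ADS, solves the ILP restricted to this list, and removes the assigned robots. Proposition 3 gives a state in which all attackers compete for the same ADS.

**Theorem 3 (Worst Case of HILP).** *Let $n\ge2$ and $M=(n+1)k$. Fix any deterministic rule that selects an optimal solution from the data of each restricted ILP. There is an instance on which every ADS has $n$ members, and HILP solves at least $nM^2/(n+1)^2$ convex programs and returns $\Gamma=\Gamma^*/(n+1)$.*

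*Proof:* Use one block and the target $\operatorname{conv}V$. Each class has $k$ *strong* defenders with distinct weights in $[1,2]$ and $nk$ *weak* defenders with distinct weights in $[0,1/(4n)]$. There are $k$ *easy* attackers of threshold $-1/2$ and $nk$ *hard* attackers of threshold $1/2$.

A coalition is feasible for an easy attacker exactly when it meets every class. For a hard attacker it must also contain a strong defender. Giving each hard attacker one strong defender and filling all other places with weak ones shows that $\Gamma^*=M$.

An ADS is feasible [1, Prop. 4], so it meets every class. In Appendix C, defenders of one class share a position and a radius, and speed increases with weight. Their constraints are strictly ordered except at the attacker's position, where none is active. The ADS therefore consists of the fastest remaining defender of each class, and it has no feasible proper subset.

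In each of the first $k$ iterations, all remaining attackers thus submit the same $n$ strong defenders, and one attacker is selected. The restricted ILPs do not depend on which attackers are easy. Declare the $k$ selected attackers to be the easy ones. After these iterations no feasible pair remains, so $\Gamma=k$. Each of the iterations solves at least $nk$ programs. ∎

## IV. Allocation with Few Checks

We now give two algorithms. The first matches Theorem 2 for exact allocation and Theorem 1 in the plane. The second shows that, in the plane, the constant $1/2$ in Theorem 1 cannot be lowered. Neither check count depends on $N$.

### A. Exact Allocation

HILP discards the solution of an infeasible check. We use it, because its core has only $n-1$ members and the last member of a feasible coalition can then be found without a check.

Put $h=n(M-1)+1$. For each attacker $j$, run Algorithm 1 from $S=\emptyset$.

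> **Algorithm 1: Core Peeling, $\mathrm{Peel}(S)$**
>
> 1. If $|S|=n-1$, check $(S,j)$, record the answer, and return.
> 2. Set $P\gets\mathcal N$. Repeat $h$ times: check $(P,j)$, record the answer with its core $\mathcal B$, and set $P\gets P\setminus(\mathcal B\setminus S)$.
> 3. For each $i\in\mathcal N\setminus P$, call $\mathrm{Peel}(S\cup\{i\})$.

**Lemma 2 (Certified Coalitions).** *Let $Z\subseteq\mathcal N$ with $|Z|<h$, and suppose no recorded feasible core avoids $Z$. Then some recorded infeasible core avoids $Z$. Let $\mathcal B$ be one with the largest $\bar\Phi_j^{\mathcal B}$, and let $\xi$ be its solution of (2). For every $i\notin Z$ with $\xi\notin\Omega_{ij}$, the pair $(\mathcal B\cup\{i\},j)$ is feasible. Such an $i$ exists if $(\mathcal N\setminus Z,j)$ is feasible.*

*Proof:* Among all infeasible subsets of $\mathcal N\setminus Z$, let $\mathcal B^*$ maximize $\bar\Phi_j$. By Proposition 1 we may assume $|\mathcal B^*|\le n-1$. We claim that a recorded core avoiding $Z$ attains this maximum.

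Let $S$ be a largest subset of $\mathcal B^*$ on which Peel was called. If $|S|=n-1$, then $S=\mathcal B^*$ was checked, and its core proves the claim.

Otherwise, maximality of $S$ shows that step 2 of this call removed no member of $\mathcal B^*$. Every set $P$ checked in that step thus contains $\mathcal B^*$. The $h$ cores are pairwise disjoint outside $S$, and $S$ avoids $Z$, so one of them avoids $Z$. That core is infeasible by hypothesis. Its value is $\bar\Phi_j^P\ge\bar\Phi_j^{\mathcal B^*}$, which proves the claim.

Now let $i\notin Z$ and $\xi\notin\Omega_{ij}$. If $\mathcal B\cup\{i\}$ were infeasible, uniqueness in (2) would give it a strictly larger value than $\mathcal B$, contradicting the claim. If no such $i$ exists, then $\xi\in\Omega_j^{\mathcal N\setminus Z}\cap\mathcal G$, so $\mathcal N\setminus Z$ is infeasible. ∎

**Theorem 4 (Exact Allocation).** *For $n\ge2$, a deterministic algorithm finds an optimal allocation with at most $2n^{2n-2}M^n$ checks. For $n=2$, it uses at most $3M(2M-1)$ checks.*

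*Proof:* Each call of Peel makes at most $nh$ further calls. The number of checks per attacker is therefore at most

$$
h\sum_{s=0}^{n-2}(nh)^s+(nh)^{n-1}\le2(nh)^{n-1}.
$$

The left side equals $3h$ for $n=2$. Since $h\le nM$, both counts follow.

Let $\mathcal F_j$ contain the recorded feasible cores and all coalitions certified by Lemma 2, over all $Z$ with $|Z|<h$. Forming $\mathcal F_j$ needs no further check. Its members are feasible for $j$ and have size at most $n$.

Take a proper optimal allocation and visit its attackers in turn. For attacker $j$, let $Z$ be the union of the other current coalitions. Then $|Z|<h$ and $(\mathcal N\setminus Z,j)$ is feasible, so some member of $\mathcal F_j$ avoids $Z$. Replace the coalition of $j$ by that member. At the end we have an optimal allocation drawn from the families $\mathcal F_j$. Solving the ILP restricted to these families therefore gives $\Gamma^*$. ∎

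### B. Allocation with Linearly Many Checks

Fix a proper optimal allocation $\mathcal O$, used only in the analysis. For a proper allocation $\mathcal A$, write $j\in\mathcal A$ if $j$ is assigned, and $|\mathcal A|$ for its value. A defender is *free* if it belongs to no coalition of $\mathcal A$. We say that $\mathcal A$ *opens* an attacker $j\in\mathcal O$ if all members of $\mathcal O_j$ are free.

The *greedy completion* of $\mathcal A$ checks each unassigned attacker in turn against the currently free defenders, and assigns the core when the pair is feasible.

**Lemma 3 (Greedy Completion).** *If $\mathcal A$ opens $t$ unassigned attackers, its greedy completion adds at least $t/(n+1)$ pairs.*

*Proof:* Each of these attackers $j$ is either assigned or finds a member of $\mathcal O_j$ taken. The sets $\mathcal O_j$ are disjoint, so each added pair accounts for at most $n+1$ such attackers. ∎

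**Remark 2 (Comparison with HILP).** Completing the empty allocation guarantees $\Gamma^*/(n+1)$ with $M$ checks. By Theorem 3, the additional checks of HILP do not improve this worst-case ratio.

To do better, we move assigned attackers to other defenders, which frees their old coalitions. For $j\in\mathcal O$, let

$$
I(j)=\{l\in\mathcal A:\mathcal A_l\cap\mathcal O_j\ne\emptyset\}.
$$

Give $j$ *depth* $1$ if $I(j)=\emptyset$. Give it depth $t+1$ and *parent* $l$ if $I(j)=\{l\}$ and $l$ has depth $t$. All other attackers, including those outside $\mathcal O$, have infinite depth.

**Proposition 5 (Short Chains).** *Let $L\ge1$ be an integer, and let $U$ be the set of attackers outside $\mathcal A$ with depth at most $L$. Then $|U|\ge\Gamma^*-(n+1/L)|\mathcal A|$.*

*Proof:* See Appendix E. ∎

Algorithm 2 follows many of these chains at once. For an integer $L\ge2$, set

$$
\eta=L^{-nL},\qquad H=\frac{Ln^L}{\eta},\qquad \Lambda=(H+1)^{L-1},\qquad \beta=\frac{\eta}{(n+1)\Lambda}.
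$$

> **Algorithm 2: One Release Round for a Proper Allocation $\mathcal A$**
>
> 1. Color the defenders independently and uniformly from $\{1,\dots,L\}$. Start a list containing $\mathcal A$, and let $W$ be the set of its attackers.
> 2. For stages $t=1,\dots,L-1$, and for each entry in the list at the start of the stage, perform $H$ passes. Each pass proceeds as follows.
>    - Make a fresh copy of the entry.
>    - For each $j\in W$ in turn, check $j$ against the defenders of color $t$ currently free in the copy. If the pair is feasible, *move* $j$: replace its coalition by the core and delete $j$ from $W$.
>    - Append the copy to the list.
> 3. Greedily complete every entry and return the largest result.

The set $W$ is shared by all passes, so each attacker moves at most once in a round. The final list has $\Lambda$ entries, each proper and of value $|\mathcal A|$. Creating and completing an entry takes at most $M$ checks, so a round takes at most $\Lambda M$.

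**Lemma 4 (Gain per Round).** *The expected increase in value in Algorithm 2 is at least $\beta\big(\Gamma^*-(n+2/L)|\mathcal A|\big)$.*

*Proof:* Each $u\in U$ has a chain $j_1,\dots,j_\ell=u$ with $\ell\le L$, where $j_t$ has depth $t$ and is the parent of $j_{t+1}$. Call $u$ *well colored* if, for every $t\le\ell$, all members of $\mathcal O_{j_t}$ have color $t$. These sets are disjoint, so this has probability at least $\eta$.

Call $j\in\mathcal O$ *blocked* if $\mathcal O_j$ meets the new coalitions of at least $H$ moves. There are at most $|\mathcal A|$ moves, and each meets at most $n$ of the sets $\mathcal O_j$. So at most $n|\mathcal A|/H$ attackers are blocked.

Every attacker has at most $n$ children, and members of $U$ have none. An attacker therefore lies on at most $n^{L-1}$ of the chains. It follows that at most $n^L|\mathcal A|/H=\eta|\mathcal A|/L$ chains contain a blocked attacker.

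Suppose $u$ is well colored and its chain has no blocked attacker. We show by induction that, after $t-1$ stages, some entry opens $j_t$. For $t=1$ this entry is $\mathcal A$.

Let $t<\ell$, and consider the $H$ passes of stage $t$ that start from an entry opening $j_t$. If $j_t$ were still in $W$ after this stage, its check would have failed in all of them. Each of these passes would then contain a move taking a member of $\mathcal O_{j_t}$, and $j_t$ would be blocked. Hence $j_t$ moves in some pass of a stage at most $t$.

In the entry produced by that pass, every new coalition has color at most $t$ and so avoids $\mathcal O_{j_{t+1}}$. The only original coalition meeting $\mathcal O_{j_{t+1}}$ was $\mathcal A_{j_t}$, which has been replaced. This entry opens $j_{t+1}$, completing the induction.

The expected number of members of $U$ opened by some entry is thus at least $\eta(|U|-|\mathcal A|/L)$. One entry opens at least a fraction $1/\Lambda$ of them. Lemma 3 and Proposition 5 finish the proof. ∎

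**Theorem 5 (Linear Check Number).** *Fix $n\ge2$ and let $0<\varepsilon<1/n$. A randomized algorithm attains $\mathbb E\,\Gamma\ge(1/n-\varepsilon)\Gamma^*$ with at most $M\exp\big(O(\varepsilon^{-2}\log(1/\varepsilon))\big)$ checks.*

*Proof:* Take $L=\lceil1/\varepsilon\rceil$ and run $R=\lceil\beta^{-1}\ln(1/\varepsilon)\rceil$ rounds, starting from the empty allocation. Let $\delta_t$ be $\Gamma^*/(n+2/L)$ minus the expected value after $t$ rounds. Lemma 4 gives

$$
\delta_{t+1}\le\big(1-\beta(n+2/L)\big)\delta_t .
$$

The factor lies in $[0,1-\beta]$ and $\delta_0\le\Gamma^*/2$, so $\delta_R\le\varepsilon\Gamma^*/2$. Also $1/(n+2/L)\ge1/n-\varepsilon/2$. This proves the ratio. The number of checks is at most $R\Lambda M$, and $\log(R\Lambda)=O(L^2\log L)$. ∎

### C. The Resulting Tradeoff

For fixed $\alpha$ and $M\to\infty$, Theorems 1, 2, 4 and 5 give the following bounds on $Q_n(\alpha,M)$.

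| | $\alpha<1/n$ | $1/2<\alpha<1$ | $\alpha=1$ |
|---|---|---|---|
| $n=2$ | $O(M)$ | $\Theta(M^2)$ | $\Theta(M^2)$ |
| fixed $n\ge3$ | $O(M)$ | $\Omega(M^2)$ and $O(M^n)$ | $\Theta(M^n)$ |

For $n=3$ and a budget of $CM^2$ checks, take $k=\lfloor\sqrt{c_3M/C}\rfloor$ in Theorem 2. The worst-case expected loss is then $\Omega(\sqrt M)$.

## V. Conclusion

For a black-box convex target, the quadratic check number of [1] cannot be reduced in order by any method guaranteeing a fixed fraction above one half of the ILP optimum. In the plane this threshold is sharp, and a quadratic budget raises the guarantee from HILP's $1/3$ to exact optimality. In 3D, exact allocation needs cubically many checks.

We have not determined the check number at $\alpha=1/2$ in the plane, or for $1/3\le\alpha<1$ in 3D. It also remains open whether the constant in Theorem 5 can be made polynomial in $1/\varepsilon$.

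## Appendix

In Appendices B and C, the domain $\mathcal D$ is any ball containing all robots and $V$.

### A. Proof of Proposition 1

Helly's theorem states that a finite family of convex sets in $\mathbb R^n$ with empty intersection has a subfamily of at most $n+1$ sets with empty intersection.

For a feasible pair, apply it to the sets $\Omega_{ij}$, $i\in\mathcal C$, and to

$$
E=\{q\in\mathcal D:\operatorname{dist}(q,\mathcal G)^2<\Phi_j^{\mathcal C}\}.
$$

The subfamily includes $E$, because all other sets contain $p_j^a$. Its at most $n$ defenders form a set $\mathcal B$ with $\Phi_j^{\mathcal B}=\Phi_j^{\mathcal C}$.

For an infeasible pair, apply it to the sets $\Omega_{ij}$, the target $\mathcal G$, and

$$
E'=\{q:\|q-p_j^a\|^2<\bar\Phi_j^{\mathcal C}\}.
$$

Here $\bar\Phi_j^{\mathcal C}>0$, since $j$ is active. The subfamily includes $\mathcal G$, because all other sets contain $p_j^a$. It includes $E'$, because all other sets contain the solution of (2). Its at most $n-1$ defenders form a set $\mathcal B$ with $\bar\Phi_j^{\mathcal B}=\bar\Phi_j^{\mathcal C}$. ∎

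### B. Proof of Proposition 2

All points are placed in a coordinate plane of $\mathbb R^n$. Put

$$
\theta=\frac{\pi}{4M},\quad q^*=(1,0),\quad \nu^*=(\cos\theta,-\sin\theta),\quad \tau^*=(\sin\theta,\cos\theta).
$$

Let $u$ be the unit vector with $u\cdot\tau^*=\frac12\sin\theta$ and $u\cdot\nu^*<0$, and set $a=q^*-u/4$.

Take a circle through $q^*$ whose outward normal there is $\nu^*$. For $q$ on this circle, let $\nu(q)$ and $\tau(q)$ be its outward unit normal and its unit tangent, with $\tau(q^*)=\tau^*$. Near $q^*$, define

$$
u_0(q)=\frac q{\|q\|},\quad u_a(q)=\frac{q-a}{\|q-a\|},\quad
v(q)=\frac{u_0(q)\cdot\tau(q)}{u_a(q)\cdot\tau(q)},\quad r(q)=\|q\|-v(q)\|q-a\|.
$$

Then $v(q^*)=2$ and $r(q^*)=1/2$. Let $R$ be the rotation by $2\pi/M$ about the origin. For $0<l<M$,

$$
\nu^*\cdot(R^lq^*-q^*)=\cos(2\pi l/M+\theta)-\cos\theta<0.
$$

By continuity, there is an arc around $q^*$ on which, for all its points $q,q'$ and all $0<l<M$,

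$$
v(q)>1,\quad r(q)>0,\quad u_a(q)\cdot\nu(q)<0<u_0(q)\cdot\nu(q),\quad \nu(q)\cdot(R^lq'-q)<0.\tag{3}
$$

Choose distinct points $q_1,\dots,q_M$ on this arc. Place defender $i$ at the origin, with speed $v(q_i)$ and radius $r(q_i)$. Place attacker $j$ at $R^ja$ with speed $1$, and set $q_{ij}=R^jq_i$.

By rotational symmetry it suffices to treat $j=M$. We have $c_{iM}(q_i)=0$ and

$$
\nabla c_{iM}(q_i)=2\|q_i\|\big(v(q_i)u_a(q_i)-u_0(q_i)\big).
$$

This vector is orthogonal to $\tau(q_i)$ by the definition of $v$. By (3), it is a negative multiple of $\nu(q_i)$. Convexity of $c_{iM}$ gives

$$
\Omega_{iM}\subseteq\{q:\nu(q_i)\cdot(q-q_i)\ge0\}.
$$

The other points $q_{i'}$ lie strictly outside this half-space, because they are on the circle. The rotated points lie strictly outside it by (3). This proves the disjointness claim, and shows that the $M^2$ points are distinct and that $\Omega_{iM}\cap\operatorname{conv}V=\{q_i\}$.

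Finally, $\|a\|\ge\|q_i\|-\|q_i-a\|>r(q_i)$, so the attacker is not captured. Thus $a\in\Omega_{iM}\setminus\{q_i\}$, and $a\notin\operatorname{conv}V$. ∎

### C. Proof of Proposition 3

*Positions.* Place the attackers of block $1$ at the origin and its class-$s$ defenders at $d_s=e_1+3e_s$. Define

$$
\rho_s(q)=\frac{\|q-d_s\|-1}{2\|q\|}.
$$

At $e_1$ we have $\rho_s=1$ and $\nabla\rho_s=-e_1-e_s/2$. These $n$ gradients are linearly independent. Put $\varphi_s=\rho_s^\kappa$ and $F=\sum_s\varphi_s$. Then $\nabla F(e_1)\ne0$, and

$$
\nabla^2F(e_1)=\kappa(\kappa-1)\sum_s\nabla\rho_s\nabla\rho_s^{T}+\kappa\sum_s\nabla^2\rho_s
$$

is positive definite for large $\kappa$. Fix such a $\kappa$. Choose an open ball $B$ about $e_1$, of radius at most $1/2$, on which every $\rho_s$ is positive, $F$ is strictly convex, and $\varphi=(\varphi_1,\dots,\varphi_n)$ is a diffeomorphism onto a neighborhood of $(1,\dots,1)$.

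Take a circle through $e_1$ with outward normal $\nabla F(e_1)$ there. The positions and points of block $b$ are obtained from the construction for block $1$ by a rotation through $2\pi(b-1)/k$, in the plane of this circle and about its center. Fix its radius so large that the defenders of other blocks are at distance at least $7$ from $B$. By symmetry, it suffices to verify the claims for block $1$.

*Speeds and points.* Let $K$ be a large irrational number. A defender of weight $w$ has speed $2(K+w)^{1/\kappa}$. An attacker of threshold $y$ has speed $(K+y/n)^{1/\kappa}$. For large $K$ all speed ratios lie in $[1,3]$. Consequently $B\subseteq\Omega_{ij}$ whenever $j$ is in block $1$ and $i$ is not. For a class-$s$ defender $i$ of block $1$ with weight $w_i$, and for $q\in B$,

$$
q\in\Omega_{ij}\iff\varphi_s(q)\ge\frac{K+w_i}{K+y_j/n}.\tag{4}
$$

For $z\in\mathcal Z$, define $q_z=q_z^1\in B$ by

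$$
\varphi_s(q_z)=\frac{K+z_s}{K+\sigma(z)/n},\qquad s=1,\dots,n.\tag{5}
$$

These points exist for large $K$, satisfy $F(q_z)=n$, and tend to $e_1$ as $K\to\infty$. Property 1 follows from (4) and (5).

*Separation.* Let $H_z=\{q:\nabla F(q_z)\cdot(q-q_z)\ge0\}$. By strict convexity of $F$, every point $q_{z'}\ne q_z$ lies outside $H_z$. The nontrivial rotated images of $e_1$ satisfy $\nabla F(e_1)\cdot(q-e_1)<0$. For large $K$, the points of the other blocks therefore also lie outside $H_z$. In particular they differ from $q_z$, and

$$
H_z\cap\operatorname{conv}(V\setminus\{q_z\})=\emptyset,\qquad H_z\cap\operatorname{conv}V=\{q_z\}.\tag{6}
$$

Consider

$$
\Omega(z)=\bigcap_{s=1}^n\{q:2\rho_s(q_z)\|q\|+1\le\|q-d_s\|\}.
$$

For large $K$ we have $2\rho_s(q_z)\ge1$, so this set is convex for the same reason as $\Omega_{ij}$. It contains $q_z$, and $F\ge n=F(q_z)$ on $\Omega(z)\cap B$. Differentiating $F$ along segments starting at $q_z$ gives $\Omega(z)\subseteq H_z$.

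Suppose $(\mathcal C,j)$ has profile $z$ with $\sigma(z)\ge y_j$. Then no entry of $z$ is $w_0$. By (5), the defender of weight $z_s$ in class $s$ has speed ratio at least $2\rho_s(q_z)$. Hence $\Omega_j^{\mathcal C}\subseteq\Omega(z)\subseteq H_z$, and (6) gives property 2. If $\sigma(z)>y_j$, then also $q_z\notin\Omega_j^{\mathcal C}$ by (4) and (5), and (6) gives property 3.

The origin is at distance greater than $1$ from every defender. It lies in $\Omega(z)\setminus\{q_z\}$, and so is outside $\operatorname{conv}V$ by (6). All attackers are therefore active.

*Distinctness.* Suppose $q_z=q_{z'}$ for integer vectors $z,z'$. By (5),

$$
(K+z_s)(K+z'_t)=(K+z'_s)(K+z_t)\qquad\text{for all }s,t.
$$

Since $K$ is irrational, the coefficients of $K$ agree, so $z'_s-z_s$ equals a constant $c$. The constant terms then give $c(z_s-z_t)=0$. If $z$ is nonconstant, it follows that $z'=z$. ∎

### D. Proof of Proposition 4

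For each $s\in\{1,\dots,n\}$, fix an index $s'\ne s$. The table contains the row $T_0=(0;0)$ and, for each $s$, the rows

$$
A_s(t)=(-1;\,te_s-te_{s'})\quad(1\le t\le m),\qquad
B_s(t)=(t;\,(t+1)e_s)\quad(1\le t\le nm).
$$

These are $1+n(n+1)m$ rows. Add copies of $(-1;0)$ to reach $M'$ rows. Row $T_0$ has excess $0$, and every other row has excess $1$.

Given $x$, let $\sigma_s=x_1+\dots+x_s$, with $\sigma_0=0$, and let $T_s=(\sigma_s;x_1,\dots,x_s,0,\dots,0)$. For $s=1,\dots,n$, replace the three rows $T_{s-1}$, $A_s(x_s)$ and $B_s(\sigma_s)$ by

$$
T_s,\qquad\big(\sigma_{s-1};\,(\sigma_s+1)e_s-x_se_{s'}\big),\qquad(-1;0).
$$

This only permutes entries within columns. Both before and after the step:

- the threshold column holds $\sigma_{s-1}$, $-1$ and $\sigma_s$;
- column $s$ holds $0$, $x_s$ and $\sigma_s+1$;
- column $s'$ holds the entry of $T_{s-1}$, together with $-x_s$ and $0$.

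The other columns are unchanged. The last two new rows have excess $1$. After $n$ steps, the exceptional row is $T_n=(\sigma(x);x)$. ∎

### E. Proof of Proposition 5

Choose $\ell\in\{1,\dots,L\}$ such that at most $|\mathcal A|/L$ attackers of $\mathcal A$ have depth $\ell$. Give each defender in $\mathcal A_l$ a charge of $1/2$ if $l$ has depth less than $\ell$, and a charge of $1$ otherwise. Free defenders have charge $0$.

Let $j\in\mathcal O$ have depth greater than $\ell$. Either $|I(j)|\ge2$, or $I(j)=\{l\}$ with $l$ of depth at least $\ell$. In both cases $\mathcal O_j$ carries charge at least $1$. Since the sets $\mathcal O_j$ are disjoint,

$$
\Gamma^*\le|U|+|\{l\in\mathcal A:l\text{ has depth at most }\ell\}|+\text{total charge}.
$$

An attacker $l\in\mathcal A$ contributes to the last two terms at most $1+n/2\le n$ if its depth is less than $\ell$. It contributes at most $n+1$ if its depth equals $\ell$, and at most $n$ otherwise. Hence $\Gamma^*\le|U|+(n+1/L)|\mathcal A|$. ∎
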